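# Repairing with Hard and Soft Functional Dependencies: Polynomial Time, Exact Matching, or NP-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Soft repairing asks for a subset of a database that minimizes the weight of the deleted tuples plus the penalties for the remaining violations. A cleaning model typically combines hard constraints with soft ones whose weights are fixed in advance. We classify the data complexity of every such combination of functional dependencies, where the tuple weights are part of the input. The classification also allows any soft constraint that depends only on the attributes on which two tuples agree.

A simple procedure places each model in one of three classes: solvable in polynomial time, polynomial-time equivalent to minimum-cost bipartite Exact Matching, or strongly NP-hard. The middle class arises only when hard and soft constraints are mixed, and three dependencies suffice to reach it. Tractability can change at a numerical threshold of the weights.

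For denial constraints with fixed weights, more atoms and several relations, we show that tractability is undecidable unless P = NP. Under the Exponential Time Hypothesis, one such set of constraints has a repairing problem that is neither polynomial nor NP-hard.

## 1 Introduction

Some integrity constraints must hold in every clean database, while others hold only as a rule. Probabilistic models such as Markov Logic Networks [18] accommodate both kinds. A hard constraint excludes every world that violates it, and a soft constraint lowers the probability of a world by a fixed factor per violation. Cleaning a database then amounts to finding a most probable world [5].

For Functional Dependencies (FDs), this task has a combinatorial form called *soft repairing* [2]. Every tuple and every FD has a weight, and the weight of a hard FD is infinite. We choose a subset of the tuples, pay for each tuple left out, and pay for each violating pair kept. The goal is to minimize the total.

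When all FDs are hard, the complexity is known. Building on Gribkoff, Van den Broeck and Suciu [11], Livshits, Kimelfeld and Roy [15] proved a dichotomy over all FD sets. For soft FDs, De Sa et al. [5] gave an algorithm for a single key. Carmeli, Grohe, Kimelfeld, Livshits and Tibi [2] gave algorithms for a single FD, for matching constraints, and for some generalizations. They asked for a full classification and listed three small FD sets as open.

In [2], the weights of the FDs belong to the input, and the lower bounds make some weights huge and others negligible. Such arguments say nothing about one particular model, with its own weights and its own hard constraints. We therefore ask: *for which weighted sets of FDs is soft repairing tractable?*

We answer this question for all weights, finite or infinite, up to the status of one classical matching problem. Tuple weights remain part of the input. Theorem 2 shows that every weighted set falls into one of three classes, and gives a procedure that finds the class.

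1. Soft repairing is solvable in polynomial time.
2. It is polynomial-time equivalent to finding a cheapest perfect matching with exactly $k$ red edges in a bipartite graph.
3. It is strongly NP-hard.

The theorem is not limited to soft FDs. Any nonnegative penalty that depends on the set of attributes on which two tuples agree is allowed, as long as the hard constraints are FDs.

The second class contains no purely hard and no purely soft FD set. It does contain the hard FDs $A\to B$ and $B\to A$ together with the soft FD $\emptyset\to A$, over $R(A,B,C)$. For tuple weights written in unary, every problem in this class is equivalent to bipartite *Exact Matching* [17], and so has a randomized polynomial-time algorithm [16].

The numerical weights matter as well. Give $A\to B$, $B\to A$ and $AB\to C$ finite positive weights $\alpha$, $\beta$ and $\gamma$. Over $R(A,B,C)$, the problem is polynomial if $\gamma\ge\alpha+\beta$ and NP-hard otherwise. By taking the worst case over all weights, we also obtain the dichotomy asked for in [2].

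Our algorithms build on the dynamic program and the flow network of [2], and on the consensus and marriage steps of [15]. These do not combine directly: the dynamic program asks for the best subset of each size, which for a marriage is an exact matching problem. We identify when parametric search supplies all the sizes that are needed. Most of our lower bounds come from one kind of gadget, which forces three tuples to be kept or deleted together. The role of such fan-out gadgets is familiar from constraint satisfaction [9]. The work here lies in building them from penalties that we cannot choose.

Finally, we consider general denial constraints, another direction raised in [2]. With fixed weights, more atoms and several relations, there is no effective classification unless P = NP. Under the Exponential Time Hypothesis (ETH), there is no dichotomy between polynomial time and NP-hardness either.

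Section 2 gives the definitions, and Section 3 states the classification. Sections 4 and 5 prove the upper and lower bounds. Section 6 treats general denial constraints, and Section 7 concludes.

## 2 Formal Setup

### 2.1 Databases and Constraints

We fix a relation schema with attribute set $\mathcal A$. A *database* $D$ is a finite set of facts over it. The *agreement set* $\mathrm{ag}(f,g)$ of distinct facts is the set of attributes on which they have equal values. It is always a proper subset of $\mathcal A$. For $X\subseteq\mathcal A$, an *$X$-block* is a maximal set of facts that agree on $X$.

A pair with agreement set $S$ violates the FD $X\to Y$ if $X\subseteq S$ and $Y\not\subseteq S$. Given FDs with weights in $\mathbb Q_{\ge0}\cup\{\infty\}$, let $p(S)$ be the total weight of the FDs that such a pair violates. The sets that violate no hard FD are closed under intersection. This is the only property of $p$ that we need, besides nonnegativity.

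Accordingly, a *penalty function* is a map $p$ from the proper subsets of $\mathcal A$ to $\mathbb Q_{\ge0}\cup\{\infty\}$ such that the sets of finite penalty are closed under intersection. Penalty functions capture hard FDs together with soft constraints that are arbitrary Boolean combinations of conditions $f[A]=g[A]$ on two distinct facts.

### 2.2 Problem Definition

**Problem 1 (Soft repairing for $p$).** Given a database $D$ with a rational weight $w_f\ge0$ for each fact, find $E\subseteq D$ that minimizes
$$\sum_{f\in D\setminus E}w_f+\sum_{\{f,g\}\subseteq E}p(\mathrm{ag}(f,g)).$$

Weights are written in binary by default. They are *unary* if their numerators and a common denominator are written in unary. *Strongly NP-hard* means NP-hard for unary weights. Reductions are polynomial-time Turing reductions.

The proofs use a signed version of the problem. An *interaction* is any map $q$ from the proper subsets of $\mathcal A$ to $\mathbb Q\cup\{\infty\}$. For fact weights of arbitrary sign, the *energy* of $E\subseteq D$ is
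$$H_q(E)=\sum_{\{f,g\}\subseteq E}q(\mathrm{ag}(f,g))-\sum_{f\in E}w_f .$$
A *ground state* is a subset of minimum energy, and $\mathrm{Min}(q)$ is the problem of finding one.

For a penalty function $p$, the problem $\mathrm{Min}(p)$ is equivalent to soft repairing. The two objectives differ by a constant, and facts of negative weight can be discarded because $p\ge0$.

### 2.3 Exact Matching

In bipartite *Exact Matching* (EM), we are given a bipartite graph with red and blue edges and an integer $k$. The question is whether some perfect matching has exactly $k$ red edges. In *Minimum-Cost Exact Matching* (MCEM), the edges also have costs written in binary, and we seek a cheapest such matching if one exists.

EM is solvable in randomized polynomial time [16]; see [8] for background. A recent preprint [6] announces a deterministic algorithm, on which we do not rely. To our knowledge, MCEM is not known to be NP-hard or to have a polynomial-time algorithm, even a randomized one.

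## 3 The Classification

Let $q$ be an interaction with $q(\emptyset)=0$. A *minimal set* of $q$ is an inclusion-minimal $X$ with $q(X)\ne0$. It is *positive* or *negative* according to the sign of $q(X)$. Thus $q$ vanishes on every set that contains no minimal set. Two special forms of $q$ are important.

**Marriages.** We call $q$ a *marriage* of $X_1$ and $X_2$ if these are its only two minimal sets, and $q(S)=\infty$ whenever $S$ contains exactly one of them.

**Two chains.** We try to write $q$ with nonnegative coefficients $c(T)$. Go through the sets $S\subsetneq\mathcal A$ in order of increasing size, and let $\sigma(S)=\sum_{T\subsetneq S}c(T)$.

- If $q(S)<\sigma(S)$, call $S$ *deficient* and stop.
- Otherwise, put $c(S)=q(S)-\sigma(S)$, where $\infty-\infty=0$.

Every set $S$ that receives a coefficient satisfies $q(S)=\sum_{T\subseteq S}c(T)$. We call $q$ *two-chain* if no deficient set is found and the support $\{T: c(T)>0\}$ has no three pairwise incomparable members. By Dilworth's theorem, the support then splits into two chains, possibly empty.

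For a penalty function $p$ and a set $Z$ with $p(Z)<\infty$, define an interaction on $\mathcal A\setminus Z$ by
$$p_Z(S)=p(Z\cup S)-p(Z).$$
Let $Z^+$ be the smallest superset of $Z$ with finite penalty, or $\mathcal A$ if there is none.

**Algorithm 1:** $\mathsf{Classify}(p)$

Start with $Z=\emptyset$ and *answer* = POLY. While $Z\neq\mathcal A$, apply the first rule that fits.

1. *Consensus.* If $p(Z)=\infty$, set $Z:=Z^+$.
2. *Flow.* If $p_Z$ is two-chain, leave the loop.
3. *Split.* If $p_Z$ has exactly one minimal set $X$, set $Z:=Z\cup X$.
4. *Marriage.* If $p_Z$ is a marriage of $X_1$ and $X_2$, first set *answer* := EXACT in case $p(Z)>0$, and then set $Z:=Z\cup X_1\cup X_2$.
5. Otherwise, return HARD.

After the loop, return *answer*.

The set $Z$ grows in every iteration that does not end the loop, so the procedure terminates.

**Theorem 2.** *Let $p$ be a penalty function.*

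1. *If $\mathsf{Classify}(p)$ returns POLY, soft repairing for $p$ is solvable in polynomial time.*
2. *If it returns EXACT, soft repairing for $p$ is polynomial-time equivalent to MCEM. For unary fact weights, it is polynomial-time equivalent to EM.*
3. *If it returns HARD, soft repairing for $p$ is strongly NP-hard.*

**Example 3.** Consider $R(\mathsf{Dept},\mathsf{Mgr},\mathsf{Room},\mathsf{Task})$ with the hard FDs $\mathsf{Dept\ Mgr}\to\mathsf{Room}$ and $\mathsf{Dept\ Room}\to\mathsf{Mgr}$. Add one soft FD of finite weight $w>0$.

- With $\emptyset\to\mathsf{Dept}$, the procedure splits on $\mathsf{Dept}$ and finds a marriage with $p(Z)=0$. The answer is POLY.
- With $\mathsf{Dept}\to\mathsf{Mgr}$, it takes the same steps, but now $p(Z)=w$ at the marriage. The answer is EXACT.
- With $\emptyset\to\mathsf{Mgr}$, the interaction $p_\emptyset$ has the negative minimal set $\{\mathsf{Mgr}\}$ and the positive minimal set $\{\mathsf{Dept},\mathsf{Room}\}$. The answer is HARD.

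**Example 4.** Over $R(A,B,C)$, give $A\to B$, $B\to A$ and $AB\to C$ finite weights $\alpha>0$, $\beta>0$ and $\gamma\geq0$. Then $c(A)=\alpha$, $c(B)=\beta$ and $p(AB)=\gamma$. If $\gamma\ge\alpha+\beta$, the support lies in $\{A,B,AB\}$, and the flow rule applies. Otherwise $AB$ is deficient, and the answer is HARD.

The case $\gamma=0$ is one of the three open cases of [2]. The other two are also HARD for all finite positive weights. For $\{A\to B,A\to C\}$, a split on $A$ leaves two negative minimal sets. For $\{\emptyset\to A,B\to C\}$, one minimal set is negative and the other is positive.

If all constraints are hard, then $p$ takes only the values $0$ and $\infty$. The answer is never EXACT, and we recover the tractability boundary of [15]. If no constraint is hard, there are no marriages, so again the answer is never EXACT.

**Corollary 5.** *Fix a set of hard FDs and a set of soft FDs, and let the finite weights of the soft FDs be part of the input. Soft repairing is NP-hard if some weights yield HARD. Otherwise it is equivalent to MCEM if some weights yield EXACT, and polynomial if none do. Which case holds is decidable. In particular, without hard FDs the problem is polynomial or NP-hard.*

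*Proof.* The algorithms of Section 4 are polynomial in the encoding length of $p$ as well, so we can run $\mathsf{Classify}$ on the input weights. The lower bounds follow by fixing the weights. Each test of $\mathsf{Classify}$ compares linear forms in the weights, so its feasible runs can be enumerated by linear programming. ∎

## 4 Algorithms

This section proves the upper bounds of Theorem 2. Suppose that $\mathsf{Classify}(p)$ does not return HARD, and let $\emptyset=Z_0\subsetneq\dots\subsetneq Z_r$ be the successive values of $Z$. Write $H=H_p$.

A *table* for a block $B$ is a list of subsets of $B$ of finite energy that includes $\emptyset$ and has at most one subset of each size. We use two kinds.

- A table is *exact* if it contains a minimum-energy $k$-subset for every $k$ for which this minimum is finite.
- A table is *tight* if, for every real $\lambda$, it contains a subset that minimizes $H(E)+\lambda|E|$ over all $E\subseteq B$. We call such a subset a *$\lambda$-minimizer*.

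Exact tables are tight. We compute tables for the $Z_r$-blocks, then for the $Z_{r-1}$-blocks, and so on. The only $Z_0$-block is $D$, and a tight table for $D$ contains a ground state.

### 4.1 The Last Level

If $Z_r=\mathcal A$, every block is a single fact, and its exact table is immediate. Otherwise the flow rule was applied. We extend the network of [2] to nested blocks; see also [3] for flows with convex costs on nested sets.

**Lemma 6.** *If $p_Z$ is two-chain, an exact table for a $Z$-block can be computed in polynomial time.*

*Proof.* With $\infty\cdot0=0$, every subset $E$ of the block satisfies
$$H(E)=p(Z)\binom{|E|}2+\sum_{T:\,c(T)>0}\ \sum_{T\text{-blocks }B}c(T)\binom{|E\cap B|}2-\sum_{f\in E}w_f .$$
The blocks of the first chain form a tree under inclusion, which we direct away from a source. The blocks of the second chain form a tree, which we direct toward a sink.

Each fact $f$ becomes a unit-capacity arc of cost $-w_f$, from its deepest block in the first tree to its deepest block in the second. If a chain is empty, we use the source or the sink. The connection between a $T$-block $B$ and its parent consists of $|B|$ parallel unit-capacity arcs of costs $0,c(T),2c(T),\dots$, where arcs of infinite cost are omitted.

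An integral flow of value $k$ selects a set $E$ of $k$ facts, and it sends $|E\cap B|$ units through the connection of $B$. The cheapest way to do so costs $c(T)\binom{|E\cap B|}2$. Hence a minimum-cost integral flow of value $k$ gives a best $k$-subset. Such a flow can be found in polynomial time [1]. ∎

### 4.2 Consensus and Split

**Lemma 7.** *Suppose that $Z_{i+1}$ is obtained from $Z_i$ by consensus or split. From exact tables for the $Z_{i+1}$-blocks, we can compute exact tables for the $Z_i$-blocks in polynomial time. The same holds for tight tables.*

*Proof.* Let $B$ be a $Z_i$-block, and let $B_1,\dots,B_m$ be the $Z_{i+1}$-blocks inside it. For consensus, every subset of $B$ of finite energy lies inside one $B_j$. We keep the best entry of each size.

For a split, put $b=p(Z_i)$. Two facts from different $B_j$ have penalty $b$. Writing $E_j=E\cap B_j$, we get
$$H(E)=b\binom{|E|}2+\sum_j\Big(H(E_j)-b\binom{|E_j|}2\Big).\tag{1}$$
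Dynamic programming over $j$ and the total size finds, for each size, the best union of table entries with one entry per $B_j$. By (1), exact tables yield an exact table.

Now assume only that the tables are tight. A tight table contains a $\lambda$-minimizer of the *smallest size* for every $\lambda$, since these are precisely the $(\lambda+\varepsilon)$-minimizers for small $\varepsilon>0$.

Fix $\lambda$, and let $E$ be a smallest $\lambda$-minimizer of $B$. Then $E_j$ is a smallest $(\lambda+b|E\setminus B_j|)$-minimizer of $B_j$; otherwise, replacing it would improve $E$ or make it smaller. So the table of $B_j$ has an entry with the same size and energy as $E_j$. By (1), the union of these entries has the same size and energy as $E$. The dynamic program therefore outputs a $\lambda$-minimizer. ∎

### 4.3 Marriage

Suppose that $p_{Z_i}$ is a marriage of $X_1$ and $X_2$, and put $b=p(Z_i)$. A $Z_i$-block $B$ defines a bipartite graph. Its vertices are the $X_1$-blocks and the $X_2$-blocks of $B$, and its edges are the $Z_{i+1}$-blocks $B_1,\dots,B_m$.

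Facts on distinct adjacent edges have penalty $\infty$, and facts on disjoint edges have penalty $b$. So (1) holds if the edges that meet $E$ form a matching, and $H(E)=\infty$ otherwise.

**Lemma 8.** *If $b=0$, a tight table for $B$ can be computed in polynomial time from tight tables for the $B_j$.*

*Proof.* Given a rational $\lambda$, assign to each edge $B_j$ the minimum of $H(E_j)+\lambda|E_j|$ over its table. Since $b=0$, a minimum-cost matching yields a $\lambda$-minimizer of $B$.

We cover all $\lambda$ by the parametric search of Eisner and Severance [7]. The function $h(\lambda)=\min_E(H(E)+\lambda|E|)$ is concave and piecewise linear, with slopes in $\{0,\dots,|B|\}$. Start with minimizers at $\pm\Lambda$, where $\Lambda$ exceeds twice every finite $|H(E)|$. They remain minimizers beyond these two points.

Given minimizers of different sizes at the two ends of an interval, evaluate $h$ where their lines cross. If $h$ passes through the crossing, then by concavity the two subsets cover the interval. Otherwise we obtain a minimizer whose size lies strictly between theirs, and we recurse on both sides. This takes $O(|B|)$ evaluations, all at rationals of polynomial length. ∎

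If the answer is POLY, every marriage has $b=0$. Lemmas 6–8 thus prove part 1 of Theorem 2.

**Lemma 9.** *For any $b$, an exact table for $B$ can be computed in polynomial time from exact tables for the $B_j$, using an oracle for MCEM. For unary weights, an oracle for EM suffices.*

*Proof.* Replace each edge $B_j$ by one parallel edge per nonempty table entry $E_j$. This edge has *length* $|E_j|$ and cost $H(E_j)-b\binom{|E_j|}2$. By (1), we need a cheapest matching of total length $k$, for each $k$.

Balance the two sides with new vertices, and add an edge of length and cost zero between every left and right vertex. We may now require the matching to be perfect. Next, replace each edge of length $\ell$ by a path of $2\ell+3$ edges. A perfect matching uses either all odd-numbered edges of the path, which means that the original edge is chosen, or all even-numbered ones. Put the cost on the first edge, and color $\ell$ odd-numbered edges red. This is an instance of MCEM.

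For unary weights, the costs of this instance can be scaled and shifted to polynomially bounded nonnegative integers. The following standard reduction to EM then applies. Let $L$ exceed the number of vertices. Give each edge the length $L\cdot\text{cost}$, plus one if it is red, and subdivide again. Find the least $z$ for which the total length $Lz+k$ is feasible, and recover a matching by deleting edges one at a time. ∎

Lemmas 6, 7 and 9 prove the upper bounds in part 2 of Theorem 2.

## 5 Lower Bounds

Let $Z$ be the set at which the procedure returns HARD, or at which it sets the answer to EXACT. We use only databases that are constant on $Z$. We may therefore drop these attributes and assume $Z=\emptyset$. We then have $p=b+q$, where $b=p(\emptyset)$ is finite and $q=p_\emptyset$.

### 5.1 Tools

To *attach* a fact $g$ to $f$ *along* $S\subsetneq\mathcal A$ means to give $g$ the values of $f$ on $S$ and fresh values elsewhere. Then $\mathrm{ag}(g,f)=S$, and $\mathrm{ag}(g,h)=S\cap\mathrm{ag}(f,h)$ for every other existing fact $h$.

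Let $B$ be a set of facts, and put $n=|E\cap B|$. Changing the weights of all facts of $B$ by the same amount adds a multiple of $n$ to the energy. We do this through two identities:
$$c\binom n2-c\big(N-\tfrac12\big)n=\frac c2(n-N)^2-\frac c2N^2,\tag{2}$$
$$-\gamma\binom n2+\frac\gamma2(|B|-1)n=\frac\gamma2\,n(|B|-n).\tag{3}$$
So a finite positive interaction on $B$ can favor any *target* size $N$, and a negative interaction can favor keeping all of $B$ or none of it.

We often write the energy as a sum of terms. If some subset minimizes all terms at once, then the ground states are exactly the subsets that do so.

The first lemma removes a positive term from the bottom of an interaction. Here $[X\subseteq\cdot\,]$ is the indicator of the supersets of $X$.

**Lemma 10.** *Let $q$ be an interaction that vanishes on all proper subsets of $X$, with $0<c=q(X)<\infty$. Let $q'=q-c\,[X\subseteq\cdot\,]$. Then $\mathrm{Min}(q')$ reduces to $\mathrm{Min}(q)$.*

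*Proof.* For each $X$-block $B$ of the input $D$, attach $|B|$ new facts of weight zero to a fact of $B$ along $X$. Let $\hat B$ be the enlarged block. Every agreement set that involves a new fact is contained in $X$, so $q'$ vanishes on it. Apply (2) to each $\hat B$ with target $|B|$. Up to a constant, the $q$-energy of a subset $E$ is now
$$H_{q'}(E\cap D)+\frac c2\sum_B\big(|E\cap\hat B|-|B|\big)^2 .$$
Every subset of $D$ can be extended by new facts so that all the squares vanish. Hence ground states restrict to ground states of $H_{q'}$. ∎

Applying Lemma 10 to $p$ with $X=\emptyset$ shows that $\mathrm{Min}(p-b)$ reduces to $\mathrm{Min}(p)$. For $b=0$ this is trivial.

### 5.2 Encoding Exact Matching

**Lemma 11.** *Suppose that $b>0$ and that $q=p-b$ is a marriage but not two-chain. Then MCEM reduces to $\mathrm{Min}(p)$, and EM reduces to $\mathrm{Min}(p)$ with unary weights.*

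*Proof.* Let $X_1,X_2$ be the minimal sets. There is a set $V$ with $X_1\cup X_2\subseteq V\subsetneq\mathcal A$ and finite $t=q(V)$. Otherwise, $q$ would be two-chain with $c(X_1)=c(X_2)=\infty$.

Take a simple bipartite graph with $n$ vertices on each side. For an edge $e=uv$, create a fact $f_e$ with the value $0$ on $X_1\cap X_2$, the value $u$ on $X_1\setminus X_2$, the value $v$ on $X_2\setminus X_1$, and the value $e$ elsewhere. If $e$ is red, attach a second fact to $f_e$ along $V$. Under $q$, facts of distinct adjacent edges have interaction $\infty$, and facts of disjoint edges have interaction $0$.

Let $\omega=|t|+2$. Give the fact of a blue edge the weight $\omega$. Give each fact of a red edge the weight $(\omega+t)/2$, which is at most $\omega-1$. An edge contributes $-\omega$ to $H_q$ if all its facts are kept, and at least $1-\omega$ otherwise. Hence $H_q(E)=-\omega n$ if $E$ consists of all facts of a perfect matching, and $H_q(E)\ge 1-\omega n$ for every other $E$.

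A perfect matching with $k$ red edges has $n+k$ facts. Apply (2) to the term $b\binom{|E|}2$ with target $n+k$. The perfect matchings with $k$ red edges now share one energy value, and every other subset exceeds this value by at least $\delta=\min(1,b/2)$. This reduces EM, with unary weights.

For MCEM, also subtract $\varepsilon\cdot\mathrm{cost}(e)$ from the weight of $f_e$, where $\varepsilon>0$ and $\varepsilon\sum_e|\mathrm{cost}(e)|<\delta$. If a perfect matching with $k$ red edges exists, the ground states are now the cheapest ones. ∎

This completes part 2 of Theorem 2. In Lemmas 12–17, $q$ is any interaction with $q(\emptyset)=0$.

### 5.3 Switches

Let $X$ be a positive minimal set. An *$X$-switch* is a weighted database with three distinguished facts, its *terminals*, such that:

1. the three pairs of terminals have the same agreement set;
2. each terminal is alone in its $X$-block;
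3. every ground state contains all three terminals or none, and both possibilities occur.

We extend databases by *links*. Suppose that $f$ is alone in its $Y$-block, where $Y$ is a minimal set. Attach $g$ to $f$ along $Y$. Every other agreement set of $g$ is a proper subset of $Y$, so $g$ interacts only with $f$. Give $g$ a weight $x$, and add $x$ to the weight of $f$.

- If $q(Y)>0$, take $x=\min(q(Y),1)/2$. The added terms are minimized precisely when exactly one of $f,g$ is kept.
- If $q(Y)<0$, take $x=q(Y)/2$. They are minimized precisely when both or neither are kept.

So the new ground states are the old ones, extended by negating or copying the status of $f$. For any other minimal set $Y'$, the fact $g$ is alone in its $Y'$-block. The only block of a minimal set that grows is the $Y$-block of $f$.

**Lemma 12.** *If $q$ has an $X$-switch and a minimal set $X'\ne X$, then $\mathrm{Min}(q)$ is strongly NP-hard.*

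*Proof.* Link a new fact to each terminal along $X$, and link a further fact to that one along $X'$. Call the last three facts *ports*. They satisfy condition 3, since each depends on its terminal in the same way. By condition 1, all pairs of ports have the same agreement set $S_0\subseteq X\cap X'$. Fix an attribute $A^*\in X\setminus X'$. The value of a port on $A^*$ occurs in no other fact. Let $\mu$ be the minimum energy of this fixed database.

We reduce from Exact Cover by 3-Sets [10]. For each input triple $\{e_1,e_2,e_3\}$, take a copy of the database with its own constants. In each column $A\in X$ of this copy, rename the value of the $i$th port to $0$ if $A\in S_0$, and to $e_i$ otherwise. The renaming is injective in each column, so agreement sets inside the copy do not change.

Facts of different copies agree only on attributes of $X$. Looking at $A^*$, we see that they agree on all of $X$ exactly when they are ports of the same element. These are therefore the only interactions between copies.

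Add $x=\min(q(X),1)/2$ to the weight of every port. The energy is now the sum of the energies of the copies, plus a term $q(X)\binom j2-xj$ for each element, where $j$ counts its kept ports. This term is minimized only at $j=1$. With $m$ triples and $n$ elements, the energy can thus reach its lower bound $m\mu-nx$ if and only if an exact cover exists. All weights come from a fixed finite set. ∎

**Lemma 13.** *If $q$ has three positive minimal sets $X_1,X_2,X_3$, then it has an $X_1$-switch.*

*Proof.* Start with one fact $f$ of weight zero. Grow three paths of links from $f$, along the sequences
$$(X_1,X_3,X_2),\qquad (X_2,X_1,X_3),\qquad (X_3,X_1,X_2).$$
The three ends pairwise agree exactly on $X_1\cap X_2\cap X_3$, and each is alone in its $X_1$-block. In a ground state, each end is kept exactly when $f$ is not, and both choices for $f$ occur. ∎

### 5.4 Negative Minimal Sets

**Lemma 14.** *If $q$ has a positive minimal set $X$ and a negative minimal set $X'$, then it has an $X$-switch.*

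*Proof.* Take three terminals that pairwise agree exactly on $X'$, and apply (3). ∎

With two negative minimal sets, hardness comes from prescribing the size of the subset.

**Lemma 15.** *Suppose that $q$ has two negative minimal sets. Given a graph with $\nu$ vertices and $m$ edges, and $1\le h\le\nu$ with $\binom h2\le m$, let*
$$K=(2m+1)h+2\binom h2=O(\nu^3).$$
*We can construct in polynomial time a weighted database with at least $K$ facts on which $H_q\ge0$. Some $K$-subset has energy zero if and only if the graph has an $h$-clique.*

*Proof.* Let the two sets be $X_1,X_2$. Create a *group* of $2m+1$ facts for each vertex and a group of two facts for each edge. For every edge $e$ and endpoint $v$, pair a fact of $e$ with a fact of $v$, using each fact at most once.

Every fact has the value $0$ on $X_1\cap X_2$ and the name of its group on $X_1\setminus X_2$. A paired fact has the name of its pair on $X_2\setminus X_1$. All other values are fresh. The only interactions are $q(X_1)$ within groups and $q(X_2)$ within pairs.

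Apply (3) to each group. For each pair, subtract $|q(X_2)|$ from the weight of its edge fact. The pair then contributes $|q(X_2)|$ if the edge fact is kept without the vertex fact, and zero otherwise.

All terms are nonnegative. The subsets of energy zero are the unions of the groups of some $i$ vertices and of some $j$ edges among these vertices. Such a union has size $(2m+1)i+2j$. Since $j\le m$ and $\binom h2\le m$, this size equals $K$ exactly when $i=h$ and $j=\binom h2$. ∎

### 5.5 Deficient Sets

The remaining case has exactly two minimal sets, both positive, and a deficient set. We first treat infinite values.

Suppose that $U\subsetneq T$ and that an interaction is infinite on $U$ and has a finite value $t$ on $T$. The *choice gadget of size $m$* consists of a set $C$ of $m$ facts that pairwise agree exactly on $T$, and a fact $r$ attached to one of them along $U$. Give each fact of $C$ the weight $m|t|+1$, so that $C$ is the unique best subset of $C$. Give $r$ the weight that makes the energy of $\{r\}$ equal to that of $C$. Since $r$ cannot be kept with any fact of $C$, the ground states are exactly $C$ and $\{r\}$.

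**Lemma 16.** *Let $X_1\ne X_2$ be positive minimal sets, and let $X_1\subsetneq T$ with $q(T)<\infty$. Then $q$ has an $X_2$-switch in each of the following cases:*

1. *$q(X_1)=\infty$ and $X_2\not\subseteq T$;*
2. *$q(X_1)<\infty$ and $q(U)=\infty$ for some $U\subsetneq T$.*

*Proof.* In case 1, take the choice gadget of size three with $U=X_1$. The facts of $C$ are the terminals.

In case 2, let $a=q(X_1)$ and write $q=q'+a\,[X_1\subseteq\cdot\,]$. Put $\delta=1$ if $X_1\subseteq U$, and $\delta=0$ otherwise. Take the choice gadget of size $3+\delta$ for $q'$. Attach three terminals of weight zero to a fact of $C$ along $X_1$. All their agreement sets lie in $X_1$. So they are alone in their $X_2$-blocks and do not affect the $q'$-energy.

The term with coefficient $a$ acts on one block. This block consists of $C$, the terminals, and also $r$ if $\delta=1$. Apply (2) to it with target $3+\delta$. The choice $C$ meets the target exactly when no terminal is kept, and the choice $\{r\}$ meets it exactly when all three are kept. These are the two ground states. ∎

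In the finite case, the positive coefficients below a deficient set may be much larger than the deficiency. We amplify the deficiency with large clusters of facts, and balance the clusters by parity so that the positive terms stay bounded.

**Lemma 17.** *Let $X_1\ne X_2$ be positive minimal sets. If $T\supsetneq X_1$ is deficient and $\sigma(T)<\infty$, then $q$ has an $X_2$-switch.*

*Proof.* Put $\gamma=\sigma(T)-q(T)>0$ and $a=c(X_1)=q(X_1)$. On the subsets of $T$ we have
$$q=\sum_{S\subsetneq T}c(S)\,[S\subseteq\cdot\,]-\gamma\,[T\subseteq\cdot\,],$$
where all $c(S)$ are finite and nonnegative. Let $M=\frac92\sigma(T)$, and fix an integer $m>3$ with
$$\frac\gamma2(m-1)>M\qquad\text{and}\qquad\frac a2(m-3)^2>M .$$

*The database.* For each $u\in\{0,1\}^T$, create a *cluster* $C_u$ of facts that equal $u$ on $T$ and have fresh values elsewhere. The all-zero cluster $C_0$ has $m+3$ facts, and every other cluster has $m$. A cluster is *even* or *odd* according to the number of ones in $u$.

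Attach three terminals to a fact of $C_0$ along $X_1$. They satisfy conditions 1 and 2 of an $X_2$-switch. All agreement sets in the database are subsets of $T$.

Let $B_0$ be the $X_1$-block that contains $C_0$ and the terminals. If $c(S)>0$ and $S\ne X_1$, then $S\not\subseteq X_1$, so each terminal is alone in its $S$-block. Each is also alone in its $T$-block. Such singleton blocks contribute nothing, and we ignore them. For $S\subsetneq T$ with $c(S)>0$, every remaining $S$-block contains $2^{|T\setminus S|-1}$ even clusters and equally many odd ones.

*The weights.* Apply (2) to each such $S$-block $B$ with target $N_B=m\,2^{|T\setminus S|-1}$, except that the target of $B_0$ is larger by three. Apply (3) to each cluster. After dropping a constant, the energy is
$$H_0(E)=\sum_{S,B}\frac{c(S)}2\big(|E\cap B|-N_B\big)^2+\frac\gamma2\sum_u|E\cap C_u|\,|C_u\setminus E|\ \ge\ 0 .$$

The odd clusters together with the terminals have $H_0=0$. The even clusters without the terminals have $H_0\le M$: for each $S$, only the block of $C_0$ can miss its target, and only by three.

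Let $\mu\in[0,M]$ be the minimum of $H_0$ over the subsets that contain $C_0$. Add $\mu/|C_0|$ to the weight of each fact of $C_0$. The final energy is
$$H(E)=H_0(E)-\mu\,\frac{|E\cap C_0|}{|C_0|}.$$

*The ground states.* A subset that splits a cluster has $H\ge\frac\gamma2(m-1)-\mu>0$. The minimum of $H$ over the subsets that contain $C_0$ is zero, and so is its minimum over the subsets disjoint from $C_0$. Hence ground states have $H=0$ and split no cluster, and ground states of both kinds exist.

Take a ground state with $\ell$ terminals and $j$ clusters inside $B_0$. Let $\chi=1$ if it contains $C_0$, and $\chi=0$ otherwise. Its deviation from the target of $B_0$ is
$$\big(j-2^{|T\setminus X_1|-1}\big)m+(3\chi+\ell-3).$$
The second summand lies in $[-3,3]$. If the first were nonzero, we would have $H\ge\frac a2(m-3)^2-\mu>0$. So the first summand vanishes. The terminals occur in no other term, so optimality forces $3\chi+\ell-3=0$. Thus $\ell=0$ when $C_0$ is kept, and $\ell=3$ when it is not. ∎

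### 5.6 Completing the Proof

*Proof of Theorem 2, part 3.* Since the procedure returned HARD, $q=p-b$ has at least two minimal sets and is neither two-chain nor a marriage.

*Case 1: two minimal sets are negative.* Then $b>0$, because $p\ge0$. Take the database of Lemma 15, and apply (2) to $b\binom{|E|}2$ with target $K$. Up to a constant, the $p$-energy is $H_q(E)+\frac b2(|E|-K)^2$. Its minimum is zero exactly when the graph has an $h$-clique.

In the other cases we show that $\mathrm{Min}(q)$ is hard, which suffices by Lemma 10.

*Case 2: exactly one minimal set is negative.* Apply Lemmas 14 and 12.

From now on, all minimal sets are positive. By Lemmas 13 and 12, we may assume that there are exactly two, $X_1$ and $X_2$.

*Case 3: no set is deficient.* The support has three pairwise incomparable members $T_1,T_2,T_3$. Since $c(T_i)>0$, we have $\sigma(T_i)<\infty$. Use Lemma 10 to remove, in order of increasing size, the terms of all members of the support that are properly contained in some $T_i$. Each has a finite coefficient and is a minimal set when its turn comes. Afterwards $T_1,T_2,T_3$ are positive minimal sets, and Lemmas 13 and 12 apply.

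*Case 4: a set $T$ is deficient.* By Lemma 12, it suffices to find a switch. By Lemma 16(1), we may assume:

> $(*)$ If $q(X_i)=\infty$, then $q$ is infinite on every set that contains $X_i$ but not the other minimal set.

Since $q$ is not a marriage, $(*)$ implies that $q(X_1)$ or $q(X_2)$ is finite.

The set $T$ properly contains a minimal set, as otherwise $\sigma(T)=0\le q(T)$. Moreover, it properly contains one of finite value. If $T$ contains both minimal sets, we have just seen this. If it contains only one, this follows from $(*)$ and $q(T)<\infty$.

Say $X_1\subsetneq T$ and $q(X_1)<\infty$. If $\sigma(T)=\infty$, then $q(U)=\infty$ for some $U\subsetneq T$, and Lemma 16(2) gives a switch. Otherwise, Lemma 17 gives one.

In every case, the weights have polynomial magnitude and a common denominator that depends only on $p$. So the hardness is strong. ∎

## 6 General Denial Constraints

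We now allow several relations and more than two facts per violation. A *denial constraint* forbids a conjunction of relational atoms and inequalities $x\ne y$. As in Markov logic, a subset pays the fixed weight of the constraint once for each assignment that satisfies the conjunction.

The result below also holds if each violating *set of facts* is charged once. To convert, split each constraint by the complete equality type of its variables. For a given type, every violating set arises from the same number of assignments, so it suffices to rescale the weights.

**Theorem 18.** *Consider finite sets of denial constraints with fixed finite weights, over schemas with several relations.*

1. *Unless P = NP, it is undecidable whether soft repairing for a given set is solvable in polynomial time.*
2. *For some set, soft repairing is solvable in time $N^{O(\log^4N)}$ on inputs of size $N$, but under ETH it is neither solvable in polynomial time nor NP-hard.*

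We encode polynomials by counting assignments, as Ioannidis and Ramakrishnan [13] did for bag containment. The sign of the polynomial then selects between Lemma 6 and Lemma 15.

The schema has a relation $R(A,B)$ and unary relations $U_0,\dots,U_t$. For a subset of the database, let $k$ be its number of $R$-facts and $n_i$ its number of $U_i$-facts. Write $\bar n=(n_1,\dots,n_t)$.

**Lemma 19.** *From an integer polynomial $\kappa(\bar n,k)$, we can compute a weighted set of denial constraints with the following properties.*

1. *A best subset with prescribed sizes $(n_0,\bar n,k)$ can be found in polynomial time if $\kappa(\bar n,k)\ge0$, and in time $N^{O(k+1)}$ in any case.*
2. *Take a Clique instance with its number $K$ from Lemma 15, and a vector $\bar n$ with $\kappa(\bar n,K)<0$. The instance reduces to soft repairing in time polynomial in $\nu+n_1+\dots+n_t$.*

*Proof.* Let $Q$ count the pairs of kept $R$-facts that agree on $A$ or on $B$, and let $Q'=\binom k2-Q$. Then $2Q$ is the total number of satisfying assignments of
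$$R(x,y)\wedge R(x,y')\wedge y\ne y'\qquad\text{and of}\qquad R(x,y)\wedge R(x',y)\wedge x\ne x'.$$
Likewise, $2Q'$ counts those of $R(x,y)\wedge R(x',y')\wedge x\ne x'\wedge y\ne y'$. Adding an atom with fresh variables multiplies a count by $n_i$ or by $k$.

Write $\kappa=\kappa^+-\kappa^-$, where both polynomials have nonnegative coefficients. Monomial by monomial, we obtain positively weighted constraints with total penalty
$$(\kappa^++n_0)\,Q+(\kappa^-+n_0)\,Q'=\kappa\,Q+(\kappa^-+n_0)\binom k2 .$$

For prescribed sizes, we keep the heaviest facts of each $U_i$. It remains to minimize $\kappa Q-\sum w_f$ over the $k$-subsets of $R$. This can be done by Lemma 6 if $\kappa\ge0$, and by enumeration in any case. This proves property 1.

For property 2, let $R$ be the database of Lemma 15 for $q(A)=q(B)=\kappa(\bar n,K)$. Put $n_i$ facts in $U_i$ for $i\ge1$. Let $\Lambda$ be a polynomially large integer that bounds every $|w_f|$ and, for all subsets $E$ of $R$, the absolute value of
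$$\Phi(E)=\kappa(\bar n,|E|)\,Q+\kappa^-(\bar n,|E|)\binom{|E|}2-\sum_{f\in E}w_f .$$
Put $n_0=4\Lambda+1$ facts in $U_0$. Add $n_0(K-\frac12)$ to the weight of each $R$-fact, which makes these weights nonnegative. Give each unary fact a weight above the penalty of the entire database, so that every optimal subset keeps it.

By (2), the remaining objective is $\Phi(E)+\frac{n_0}2(|E|-K)^2$ plus a constant. An optimal $E$ therefore has size $K$ and minimizes $H_q$ among the $K$-subsets. By Lemma 15, it decides the Clique instance. ∎

*Proof of Theorem 18.* For part 1, given an integer polynomial $\rho(\bar n)$, take $\kappa=2\rho^2-1$. If $\rho$ has no root in the natural numbers, then $\kappa\ge1$ everywhere. Trying all size vectors solves the problem in polynomial time. If $\rho$ has a root, then $\kappa=-1$ at this fixed vector, and the problem is NP-hard by Lemma 19(2). The existence of a root is undecidable [4].

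For part 2, we use a polynomial from [14]:
$$\rho(s,x,y)=x^2-s^3(s+2)(y+1)^2-1 .$$
We need the following facts about Pell equations [4]. For $a\ge2$, the natural solutions of $x^2-(a^2-1)z^2=1$ form a sequence $(x_j,z_j)_{j\ge0}$ with $z_0=0<z_1<\cdots$. They satisfy $z_j\equiv j\pmod{a-1}$ and $a^j\le x_j\le(2a)^j$.

For $s\ge1$, put $a=s+1$ and $z=s(y+1)$. The roots of $\rho$ then correspond to the positive multiples $j$ of $s$. So every root has $x\ge2^s$, and for each $s\ge1$ there is a root with $x,y\le(2s+2)^s$.

Take $\bar n=(s,x,y)$ and $\kappa=k+s^4(\rho^2-1)$. If $\kappa<0$, then $\rho=0$ and $k<s^4\le(\log_2N)^4$. Lemma 19(1) gives the stated running time. Under ETH, a problem with this running time is not NP-hard.

Given a Clique instance, choose $s=\lfloor K^{1/4}\rfloor+1$ and the root with $j=s$. Then $\kappa(\bar n,K)<0$, and the reduction of Lemma 19(2) takes time $2^{O(\nu^{3/4}\log\nu)}$. A polynomial-time repairing algorithm would thus solve Clique in time $2^{o(\nu)}$, which contradicts ETH [12]. ∎

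## 7 Conclusions and Open Problems

We classified soft repairing, with fact weights in the input, for every combination of hard FDs and nonnegative penalties on agreement sets. Each problem is polynomial, equivalent to MCEM, or strongly NP-hard. Turning this trichotomy into a dichotomy is therefore equivalent to showing that MCEM is polynomial or NP-hard. For general denial constraints with fixed weights, tractability is undecidable unless P = NP.

**Open problems.** Several neighboring settings are not covered.

- *Hard constraints beyond FDs.* The consensus rule needs the sets of finite penalty to be closed under intersection. General hard denial constraints on two facts lack this property.
- *Unit fact weights.* Our reductions tune the fact weights, so the boundary may move when all of them equal one.
- *Restricted denial constraints.* Theorem 18 uses fixed weights and disconnected conjunctions. We do not know whether it holds for connected constraints, or when the constraint weights are part of the input.
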